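# Sharp degree bounds for duality gaps and saddle points of polynomial augmented Lagrangian functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unified class of augmented Lagrangians of Liu and Yang contains the $p$-th power Lagrangian, a polynomial of degree $p$ in each constraint. We determine how much better a polynomial can do, for problems with $m$ constraint functions bounded below by $-1$.

We first add to the class a kernel built from Legendre polynomials. Suppose that the decrease of the perturbation function is bounded by a concave modulus $\omega$. As $m\to\infty$ and $p/\log m\to\infty$, the worst-case duality gap of this kernel at odd degree $p$ is asymptotic to $\omega(\log^2m/(4p^2))$, against $\omega(\log m/p)$ for the $p$-th power. A matching lower bound, leading constant included, holds for all polynomial Lagrangians of that degree that satisfy weak duality, separable or not.

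Next, a saddle point of the quadratic augmented Lagrangian with penalty $c$ and positive multipliers is retained at degree $2k-1$ if $k\ge2$ and $k^2\ge 2c/\lambda_{\min}$. On a two-variable quadratic program this threshold is exact among monotone polynomial kernels. Finally, if the objective is bounded below, every global saddle point of the $p$-th power Lagrangian is retained at a degree of order $\sqrt p$ times an explicit logarithmic factor, which cannot be removed.

**Keywords:** non-convex optimization; augmented Lagrangian; $p$-th power Lagrangian; duality gap; saddle point; degree lower bound

**AMS Subject Classifications:** 90C26; 90C46; 41A17

## 1. Introduction

The subject of this article is the problem

$$(P)\qquad \min\{f(x): x\in X,\ g_i(x)\le0,\ i=1,\dots,m\},$$

with $f,g_i$ continuous on $R^n$ and $X\subseteq R^n$ closed. Throughout, (P) is feasible and its value $\mathrm{val}(P)$ is finite.

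Without convexity the ordinary Lagrangian may leave a duality gap. The usual remedy is an augmented Lagrangian

$$L(x,\lambda,c)=f(x)+\sum_{i=1}^mP(g_i(x),\lambda_i,c),\qquad \lambda\ge0,\ c>0.$$

We call $P$ the kernel. The duality gap at the parameter $c$ is $\mathrm{val}(P)-\sup_{\lambda\ge0}\inf_{x\in X}L(x,\lambda,c)$. A global saddle point is a pair $(x^*,\lambda^*)\in X\times R^m_+$ with

$$L(x^*,\lambda,c)\le L(x^*,\lambda^*,c)\le L(x,\lambda^*,c)\qquad(x\in X,\ \lambda\ge0).\tag{1.1}$$

For a local saddle point, $x$ is restricted to a neighbourhood of $x^*$.

Rockafellar [13] developed this duality for the quadratic kernel. Li [9] and Li and Sun [10] obtained saddle points from $p$-th power reformulations, and Sun, Li and McKinnon [15] treated four further families. Liu and Yang [11] gave a short list of conditions that covers all these kernels, and derived zero duality gap and saddle point theorems from them. Necessary and sufficient conditions were later found by Wang, Liu and Qu [17] and by Dolgopolik [4,5]. These are existence results for sufficiently large parameters.

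Among the examples in [11], the $p$-th power kernel is distinguished by being a polynomial on the range of the constraints. It turns a polynomial program into a polynomial Lagrangian, and its parameter is its degree. This raises the question of how low the degree can be made, inside or outside the class of [11]. We answer it for constraint functions bounded below, as assumed in [11], with the bound normalized to $-1$.

- **Duality gaps.** Let the decrease of the perturbation function be at most a concave modulus $\omega$. For odd $p\ge\log(2m)$, the best worst-case gap at degree $p$ has order $\omega(\log^2(2m)/p^2)$, whereas the $p$-th power gives $\omega(\log(2m)/p)$. We also find the leading constants when $m$ and $p/\log m$ tend to infinity. In that limit an explicit kernel in the class of [11], with all multipliers equal, is as good in the worst case as a polynomial with $(p+1)^m$ coefficients fitted to the problem (Theorems 2.1 and 2.2).
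- **Saddle points of the quadratic Lagrangian.** If its penalty is $c$ and the multipliers are at least $\lambda_{\min}>0$, the new kernel of degree $2k-1\ge3$ has the same saddle point once $k^2\ge2c/\lambda_{\min}$. On an explicit quadratic program no monotone polynomial kernel improves this threshold, and the $p$-th power needs $p\ge2c/\lambda_{\min}$ (Theorems 3.1 and 3.2).
- **Saddle points of the $p$-th power Lagrangian.** If $f$ is bounded below, the degree $p$ of a global saddle point can always be reduced to about $2\sqrt{p\max\{2,\Lambda\}}$, where $\Lambda$ is the logarithm in (3.5). This order is optimal for $2\le\Lambda\le p$ (Theorem 3.3 and Example 3.1).

The closest quantitative work that we know concerns sum-of-squares certificates for polynomials with a positivity margin $\varepsilon$. Baldi and Mourrain [1] use univariate polynomial penalties of the constraints to bound the degree of such certificates. Stengle [14] proved a degree lower bound of order $\varepsilon^{-1/2}$; see also [6]. Zhao and Gan [20] obtain the sharp order $\varepsilon^{-1/2}\log^2(1/\varepsilon)$ for a fixed system of constraints. Thus a square-root law for the degree is familiar there. Our setting has continuous data and no sum-of-squares requirement. To our knowledge, the sharp dependence on $m$ and $\omega$, and the results on exact saddle points, are new.

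Several tools are borrowed. The polynomial in our kernel is the extremal polynomial of Bernstein's inequality for monotone polynomials [2] (see [8]). Klivans and Servedio [7] used sums of Chebyshev polynomials, of degree logarithmic in $m$, to describe intersections of $m$ halfspaces with a margin. Our lower bound uses moment matching at Chebyshev nodes, as in [19], and products of dual witnesses, as in [3]. Theorem 3.3 is a one-sided relative of the Newman–Rivlin approximation of monomials [12], with the added requirement of exact contact at the constraint boundary.

Section 2 introduces the kernel and determines the worst-case duality gaps. Section 3 treats saddle points.

## 2. Polynomial augmented Lagrangians and the size of the duality gap

We write $g=(g_1,\dots,g_m)$ and use the perturbation function

$$v(\alpha)=\inf\{f(x):x\in X,\ g_i(x)\le\alpha,\ i=1,\dots,m\}.$$

Logarithms are natural, and $T_p$ is the Chebyshev polynomial of the first kind. The following two assumptions are those of [11], the second after division of the constraints by a positive constant.

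**Assumption 1** $f_*=\inf_{x\in X}f(x)>-\infty$.

**Assumption 2** $g_i(x)\ge-1$ for all $x\in X$ and all $i$.

The conditions of [11] that concern us are the following, for a continuous kernel $P(s,t,c)$.

- (A1′) As $c\to+\infty$, $P(s,t,c)\to+\infty$ if $s,t>0$, and $P(s,t,c)\to0$ if $s\le0$.
- (A2) $P$ is non-decreasing in $s$ and in $c$, $P(0,t,c)=0$ and $P(s,0,c)\ge0$.
- (A3) If $s>0$, then $P(s,t,c)\to+\infty$ as $t\to+\infty$.
- (A4) $P'_s(0,t,c)=t$.
- (A5) For $t>0$, $P$ is $C^2$ in $s$ near $0$, and $P''_{ss}(0,t,c)\to+\infty$ as $c\to+\infty$.

A kernel has *degree at most $p$* at the parameter $c$ if, for each $t$, it agrees on $s\ge-1$ with a polynomial of degree at most $p$. For such a kernel (A2) forces $P(s,0,c)=0$ on $[-1,0]$, and hence on $[-1,\infty)$. So the stronger condition (A1) of [11], which demands growth also for $t=0$, is not available for polynomial kernels.

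**Example 2.1** The quadratic augmented Lagrangian [13] has the piecewise polynomial kernel

$$Q(s,t,c)=\frac{\max\{0,t+cs\}^2-t^2}{2c}=\max_{y\ge0}\Big\{sy-\frac{(y-t)^2}{2c}\Big\}.\tag{2.1}$$

**Example 2.2** The $p$-th power Lagrangian $L_{\rm pow}(x,\lambda,p)$ has, for $s\ge-1$, the kernel $t\chi_p(s)$, where

$$\chi_p(s)=\frac{(1+s)^p-1}{p}.$$

We take $p$ to be a positive integer.

**Example 2.3** Let $\ell_j$ be the Legendre polynomial with $\ell_j(1)=1$. The polynomials $e_j(s)=\sqrt{2j+1}\,\ell_j(1+2s)$ are orthonormal on $[-1,0]$, and $\sum_{j<k}e_j(0)^2=k^2$. For an integer $k\ge1$ put

$$q_k(s)=\frac1{k^2}\sum_{j=0}^{k-1}e_j(0)e_j(s),\qquad \psi_k(s)=\int_0^sq_k(r)^2\,dr,\qquad W_k(s)=\frac{1+s}{k^2}\sum_{j=0}^{k-1}e_j(s)^2 .$$

The *Legendre Lagrangian* $L_{\rm Leg}(x,\lambda,k)$ has the kernel $t\psi_k(\max\{s,-1\})$, of degree $2k-1$. For instance, $\psi_1(s)=s$ and $\psi_2(s)=s+\frac32s^2+\frac34s^3$. For real $c$ we interpolate linearly between consecutive integers, and use $\psi_1$ when $c\le1$. As $\psi_2$ shows, this kernel need not be convex in $s$.

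We use these classical facts on $\ell_j=\ell_j(\xi)$; see [16, Chapters III and IV] and [18, Chapter XV].

- (L1) $\ell_j(1+2s)=\sum_{i=0}^j\frac{(j+i)!}{(j-i)!\,(i!)^2}s^i$.
- (L2) $\sum_{j<k}(2j+1)\ell_j^2=k(\ell_k'\ell_{k-1}-\ell_k\ell_{k-1}')$, where $k\ell_{k-1}=k\xi\ell_k+(1-\xi^2)\ell_k'$ and $\ell_{k-1}'=\xi\ell_k'-k\ell_k$.
- (L3) On $[-1,1]$, $|\ell_k'|\le k(k+1)/2$ and $\ell_k^2+\frac{2(1-\xi^2)}{k(k+1)}(\ell_k')^2\le1$. The latter keeps the first two terms of the addition theorem at coinciding points.
- (L4) $\ell_j(\cosh\tau)$ is a combination of $\cosh(i\tau)$, $0\le i\le j$, with non-negative coefficients.

**LEMMA 2.1** *Let $k\ge1$ and $p=2k-1$.*

(a) *$\psi_k=(W_k-1)/k^2$. In particular $-k^{-2}\le\psi_k\le0$ on $[-1,0]$.*

(b) *We have*

$$q_k(s)=\sum_{i=0}^{k-1}\frac{(k^2-1^2)\cdots(k^2-i^2)}{i!\,(i+1)!}\,s^i.\tag{2.2}$$

(c) *$W_k(\sinh^2\theta)\ge e^{2p\theta}/\big(8(1+2p\theta)^4\big)$ for all $\theta>0$.*

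(d) *$\psi_k\le\psi_{k+1}$ on $[-1,\infty)$.*

*Consequently the kernel of Example 2.3 satisfies* (A1′) *and* (A2)–(A5).

*Proof* (a) The operator $Sh=(1+s)h'+h/2$ does not raise degrees, and $\tilde h\,Sh+h\,S\tilde h=((1+s)h\tilde h)'$. For $i<k$ write $Se_i=\sum_{j<k}S_{ij}e_j$. Integration over $[-1,0]$ gives $S_{ij}+S_{ji}=e_i(0)e_j(0)$. Therefore

$$k^2W_k'=2\sum_{i<k}e_i\,Se_i=\sum_{i,j<k}(S_{ij}+S_{ji})e_ie_j=k^4q_k^2.$$

Since $W_k(0)=1$ and $W_k(-1)=0$, part (a) follows.

(b) Put $F_i(j)=j^2\prod_{l=1}^i(j^2-l^2)$. Then $F_i(i)=0$ and, for $j\ge i$,

$$F_i(j+1)-F_i(j)=(i+1)(2j+1)\frac{(j+i)!}{(j-i)!}.$$

By (L1) and telescoping, the coefficient of $s^i$ in $k^2q_k$ is $F_i(k)/(i!\,(i+1)!)$.

(c) The polynomial $h(s)=(T_k(1+2s)-1)/(2k^2s)$ has degree $k-1$. At $s=-\sin^2\varphi$ it equals $\sin^2(k\varphi)/(k^2\sin^2\varphi)$. Thus $0\le h\le\min\{1,1/(k^2|s|)\}$ on $[-1,0]$, and $\int_{-1}^0h^2\le2/k^2$. Expanding $h$ in the $e_j$ and applying the Cauchy–Schwarz inequality, we get

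$$W_k(s)\ge\tfrac12(1+s)h(s)^2\qquad(s\ge-1).$$

At $s=\sinh^2\theta$ we have $1+s\ge e^{2\theta}/4$ and

$$\sqrt{h(s)}=\frac{\sinh k\theta}{k\sinh\theta}=\frac{e^{(k-1)\theta}}k\sum_{j<k}e^{-2j\theta}\ge e^{(k-1)\theta}\,\frac{1-e^{-2k\theta}}{2k\theta}\ge\frac{e^{(k-1)\theta}}{1+2k\theta}.$$

As $2+4(k-1)=2p$ and $k\le p$, this proves (c).

(d) The coefficients in (2.2) are non-negative and non-decreasing in $k$, which settles $s\ge0$. For $-1\le s\le0$ put $\xi=1+2s$, $Y=(1-\xi^2)\ell_k'(\xi)^2$ and $M=k(k+1)$. By (L2),

$$\sum_{j<r}(2j+1)\ell_j^2=r^2\ell_k^2+Y$$

for $r=k$. Adding $(2k+1)\ell_k^2$ gives the same identity for $r=k+1$. Part (a) and $k^{-2}+(k+1)^{-2}=2/M+1/M^2$ now give

$$\psi_{k+1}(s)-\psi_k(s)=\Big(\frac1{k^2}-\frac1{(k+1)^2}\Big)\Big[1-(1+s)\Big(\ell_k^2+\frac{2Y}M+\frac Y{M^2}\Big)\Big].$$

By (L3), $\ell_k^2+2Y/M\le1$ and $Y/M^2\le(1-\xi^2)/4\le-s$. So the square bracket is at least $1-(1+s)(1-s)\ge0$.

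Finally, (2.2) gives $\psi_k'(0)=1$, $\psi_k''(0)=k^2-1$ and

$$\psi_k(s)\ge s+\tfrac12(k^2-1)s^2\qquad(s\ge0).\tag{2.3}$$

Together with (a), (d) and $\psi_k'\ge0$, these facts yield (A1′) and (A2)–(A5). ∎

Our lower bound applies to a much larger family. Let $\mathcal A_{m,p}$ be the set of polynomials $\Phi$ on $R^m$ that have degree at most $p$ *in each variable* and satisfy $\Phi\le0$ on $[-1,0]^m$. Define

$$D_p=\sup_{\Phi\in\mathcal A_{m,p}}\ \inf_{x\in X}\{f(x)+\Phi(g(x))\}.$$

Under Assumption 2 the sign condition gives weak duality, $D_p\le\mathrm{val}(P)$. It is also necessary if weak duality is to hold on all such problems, as one sees by taking $X$ to be a point. Every kernel of degree at most $p$ satisfying (A2) gives a member $\Phi(u)=\sum_iP(u_i,\lambda_i,c)$ of $\mathcal A_{m,p}$.

A *modulus* is a continuous, concave, non-decreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies

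$$\min\{1,r\}\,\omega(\alpha)\le\omega(r\alpha)\le\max\{1,r\}\,\omega(\alpha)\qquad(r>0).\tag{2.4}$$

Let $\mathcal C_m(\omega)$ consist of the problems with $m$ constraints, in any dimension, that satisfy Assumptions 1 and 2 and

$$v(0)-v(\alpha)\le\omega(\alpha)\qquad(\alpha\ge0).$$

Theorem 2.1 of [11] uses Assumptions 1 and 2 and lower semicontinuity of $v$ at $0$. Under these hypotheses $v(0)-v(\alpha)$ is bounded and tends to $0$ as $\alpha\downarrow0$, so it is majorized by a modulus. The classes $\mathcal C_m(\omega)$ therefore contain every problem covered by that theorem.

**THEOREM 2.1** *Let $\omega$ be a modulus and $m,p\ge1$. The problem with*

$$X=[-1,1]^m,\qquad g_i(x)=x_i,\qquad f(x)=-\omega(\max\{0,x_1,\dots,x_m\})\tag{2.5}$$

*belongs to $\mathcal C_m(\omega)$. For every $\theta>0$ with $\sinh\theta\le1$, it satisfies*

$$\mathrm{val}(P)-D_p\ge\big(1-\tanh^{2m}(p\theta)\big)\,\omega(\sinh^2\theta).$$

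*Proof* Here $v(\alpha)=-\omega(\min\{\alpha,1\})$ for $\alpha\ge0$. This gives the first claim and $\mathrm{val}(P)=0$.

Put $\alpha=\sinh^2\theta$ and $s_j=(\cos(j\pi/p)-1)/2$ for $j=0,\dots,p$. By Lagrange interpolation, every polynomial $h$ of degree at most $p$ satisfies

$$h(\alpha)=\sum_{j=0}^pa_jh(s_j),\qquad a_j=\prod_{i\ne j}\frac{\alpha-s_i}{s_j-s_i}.$$

The sign of $a_j$ is $(-1)^j$. The choices $h=1$ and $h(s)=T_p(1+2s)$ give $\sum a_j=1$ and $\sum|a_j|=\cosh(2p\theta)$. With $Z=\cosh^2(p\theta)$, it follows that

$$\mu_0=\frac1Z\sum_{j\text{ even}}a_j\delta_{s_j},\qquad \mu_1=\frac1Z\Big(\delta_\alpha+\sum_{j\text{ odd}}|a_j|\delta_{s_j}\Big)$$

are probability measures with equal moments up to order $p$.

Their $m$-fold products therefore agree on every monomial of degree at most $p$ in each variable. Since $\mu_0^{\otimes m}$ is supported in $[-1,0]^m$, each $\Phi\in\mathcal A_{m,p}$ satisfies

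$$\int\Phi\,d\mu_1^{\otimes m}=\int\Phi\,d\mu_0^{\otimes m}\le0.$$

Under $\mu_1^{\otimes m}$, some coordinate equals $\alpha$ with probability $1-(1-1/Z)^m=1-\tanh^{2m}(p\theta)$. On this event $f=-\omega(\alpha)$, and otherwise $f=0$. Hence

$$\inf_X(f+\Phi)\le\int(f+\Phi)\,d\mu_1^{\otimes m}\le-\big(1-\tanh^{2m}(p\theta)\big)\,\omega(\alpha).\qquad∎$$

When $\omega(\alpha)=\alpha$, the same bound holds for the bilinear program with objective $-y^Tx$, constraints $x_i\le0$, and $X=[-1,1]^m\times\{y\ge0:\sum y_i\le1\}$. Indeed, minimizing over $y$ gives (2.5).

We now compare three worst-case gaps, each a supremum over $\mathcal C_m(\omega)$. For $p=2k-1$, let $E_{\rm opt}$ be that of $\mathrm{val}(P)-D_p$. Let $E_{\rm Leg}$ and $E_{\rm pow}$ be those of the duality gaps of $L_{\rm Leg}(\cdot,\cdot,k)$ and $L_{\rm pow}(\cdot,\cdot,p)$.

**THEOREM 2.2** *Let $\omega$ be a modulus and let $p$ be odd.*

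(i) *There is an absolute constant $C$ such that, for all $m\ge1$ and $p\ge\log(2m)$,*

$$\frac1C\,\omega\Big(\frac{\log^2(2m)}{p^2}\Big)\le E_{\rm opt}\le E_{\rm Leg}\le C\,\omega\Big(\frac{\log^2(2m)}{p^2}\Big),$$

$$\frac1C\,\omega\Big(\frac{\log(2m)}{p}\Big)\le E_{\rm pow}\le C\,\omega\Big(\frac{\log(2m)}{p}\Big).$$

(ii) *If $m\to\infty$ and $p/\log m\to\infty$, then, uniformly in $\omega$,*

$$E_{\rm opt}\sim E_{\rm Leg}\sim\omega\Big(\frac{\log^2m}{4p^2}\Big),\qquad E_{\rm pow}\sim\omega\Big(\frac{\log m}p\Big).$$

*Proof* We have $E_{\rm opt}\le E_{\rm Leg}$ because $\sum_i\lambda_i\psi_k(u_i)\in\mathcal A_{m,p}$.

*Lower bounds.* Let $0<y\le p$, and apply Theorem 2.1 with $\theta=y/(2p)$. Since $\sinh\theta\ge\theta$ and $\tanh^2(p\theta)=1-\cosh^{-2}(y/2)\le1-e^{-y}$,

$$E_{\rm opt}\ge\big(1-\exp(-me^{-y})\big)\,\omega\big(y^2/(4p^2)\big).\tag{2.6}$$

For the $p$-th power, let $\mu$ put mass $(1+y/p)^{-p}\ge e^{-y}$ at $y/p$ and the remaining mass at $-1$. Then $\int\chi_p\,d\mu=0$. Averaging $L_{\rm pow}$ for problem (2.5) over $\mu^{\otimes m}$ gives

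$$E_{\rm pow}\ge\big(1-\exp(-me^{-y})\big)\,\omega(y/p).\tag{2.7}$$

*Upper bounds.* Let $W$ be either $W_k$ or $(1+s)^p$. In both cases $W\ge0$ on $[-1,\infty)$ and $W(0)=1$. Also, $W$ has non-negative coefficients, so it is convex and non-decreasing on $[0,\infty)$.

Suppose that $\eta,\alpha_0>0$ and $W(\alpha_0)\ge1+m/\eta$. Put $\tau=\eta\,\omega(\alpha_0)/m$, and take all multipliers equal to $\tau k^2$ in the first case and $\tau p$ in the second. The Lagrangian becomes $f(x)+\tau\sum_i(W(g_i(x))-1)$.

Fix $x\in X$ and put $\alpha=\max\{0,g_1(x),\dots,g_m(x)\}$. Since $f(x)\ge v(\alpha)$, the Lagrangian at $x$ is at least

$$v(0)-\omega(\alpha)+\tau(W(\alpha)-1)-m\tau.$$

If $\alpha\le\alpha_0$, then $\omega(\alpha)\le\omega(\alpha_0)$ and $W(\alpha)\ge1$. If $\alpha>\alpha_0$, convexity and (2.4) give

$$\tau(W(\alpha)-1)\ge\frac\alpha{\alpha_0}\,\tau(W(\alpha_0)-1)\ge\frac\alpha{\alpha_0}\,\omega(\alpha_0)\ge\omega(\alpha).$$

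So the duality gap is at most $(1+\eta)\omega(\alpha_0)$.

Now let $y>0$ satisfy

$$e^y\ge8(1+y)^4(1+m/\eta).\tag{2.8}$$

By Lemma 2.1(c) we may take $\alpha_0=\sinh^2(y/(2p))$ for $W_k$. For $(1+s)^p$ we may take $\alpha_0=e^{y/p}-1$. Thus

$$E_{\rm Leg}\le(1+\eta)\,\omega\big(\sinh^2(y/(2p))\big),\qquad E_{\rm pow}\le(1+\eta)\,\omega(e^{y/p}-1).\tag{2.9}$$

*Choice of parameters.* For (i), use $y=\log(2m)$ in (2.6) and (2.7). In (2.9) use $\eta=1$ and $y=25\log(2m)$. Condition (2.8) holds because $1+m\le e^{y/25}$, and $8(1+y)^4\le e^{24y/25}$ for $y\ge17$. Since $y/p\le25$, part (i) follows from (2.4).

For (ii), use $y=\log m-\log\log m$ in (2.6) and (2.7), where the first factor becomes $1-1/m$. In (2.9) use $\eta=1/\log m$ and $y=\log m+6\log\log m$, which satisfy (2.8) for large $m$. With either choice, $y\sim\log m$ and $y/p\to0$. So (2.4) gives (ii), with errors independent of $\omega$. ∎

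Below the range in (i), no polynomial Lagrangian makes the worst-case gap small relative to $\omega(1)$. If $p\le\log(2m)$, then (2.6) with $y=p$ gives $E_{\rm opt}\ge(1-e^{-1/2})\,\omega(1/4)$.

## 3. Degree required for saddle points

Each kernel in Examples 2.1–2.3 vanishes at $s=0$ and satisfies (A3). For $-1\le s<0$, it is zero when $t=0$ and negative when $t>0$. Hence, under Assumption 2, the first inequality of (1.1) is equivalent for each of them to

$$g_i(x^*)\le0,\qquad\lambda_i^*g_i(x^*)=0\qquad(i=1,\dots,m).\tag{3.1}$$

Given (3.1), the second inequality reads $L(x,\lambda^*,c)\ge f(x^*)$.

For $\lambda^*=0$ both $L_{\rm pow}$ and $L_{\rm Leg}$ reduce to $f$, so we suppose that $\lambda^*\ne0$. We write

$$J=\{i:\lambda_i^*>0\},\qquad\lambda_{\min}=\min_{i\in J}\lambda_i^*.$$

**LEMMA 3.1** *If $k\ge2$, $t>0$ and $0<c\le tk^2/2$, then $t\psi_k(s)\ge Q(s,t,c)$ for all $s\ge-1$.*

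*Proof* By (2.1), $Q$ is non-decreasing in $c$ and $Q(s,t,c)=tQ(s,1,c/t)$. So we may take $t=1$ and $c=k^2/2$. Then $Q=s+k^2s^2/4$ for $s\ge-2/k^2$, and $Q=-k^{-2}$ otherwise.

*Case 1:* $s\ge0$. Use (2.3) and $(k^2-1)/2\ge k^2/4$.

*Case 2:* $-1\le s\le-2/k^2$. Use Lemma 2.1(a).

*Case 3:* $s=-z/k^2$ with $0\le z\le2$. The terms of (2.2) alternate in sign, and the modulus of each is at most $z/2\le1$ times that of the preceding one. With $r=k^{-2}\le1/4$ and $z^2\le2z$, we get

$$0\le q_k(s)\le1-\frac{(1-r)z}2+\frac{(1-r)(1-4r)z^2}{12}\le1-\frac{(1-r)(1+2r)}3z\le1-\frac z3.$$

Integration gives

$$-k^2\psi_k(s)\le z-\frac{z^2}3+\frac{z^3}{27}\le z-\frac{z^2}4=-k^2Q.\qquad∎$$

**THEOREM 3.1** *Suppose that Assumption 2 holds, that $(x^*,\lambda^*)\in X\times R^m_+$ satisfies (3.1) with $\lambda^*\neq0$, and that*

$$f(x)+\sum_{i\in J}Q(g_i(x),\lambda_i^*,c)\ge f(x^*)\tag{3.2}$$

*for all $x\in X$ (respectively, all $x\in X$ near $x^*$). If $k\ge2$ and $k^2\ge2c/\lambda_{\min}$, then $(x^*,\lambda^*)$ is a global (respectively, local) saddle point of $L_{\rm Leg}(\cdot,\cdot,k)$.*

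*Proof* By Lemma 3.1, $L_{\rm Leg}(x,\lambda^*,k)=f(x)+\sum_{i\in J}\lambda_i^*\psi_k(g_i(x))$ is at least the left side of (3.2). Together with (3.1), this gives (1.1). ∎

If all multipliers are positive, the hypothesis says exactly that $(x^*,\lambda^*)$ is a saddle point of the quadratic augmented Lagrangian. In general the sum is restricted to $J$ because every polynomial kernel satisfying (A2) ignores the constraints with zero multiplier.

To show that the threshold is exact, fix $t,c>0$ and consider

$$\min\Big\{-x_1x_2+\frac{(x_2-t)^2}{2c}:\ x_1\le0,\ x\in X=[-1,1]\times[0,t+c]\Big\}.\tag{3.3}$$

Its value is $0$ and its only global solution is $x^*=(0,t)$, an interior point of $X$. The multiplier is $\lambda^*=t>0$, and the Hessian of the Lagrangian equals $1/c$ in the tangent direction $(0,1)$. So the second-order sufficient conditions of [11] hold.

Let $\mathcal M_p$ be the set of polynomials $\phi$ of degree at most $p$ that are non-decreasing on $[-1,0]$ and vanish at $0$. It contains $P(\cdot,\lambda,c')$ for every kernel satisfying (A2) that has degree at most $p$ at $c'$.

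**THEOREM 3.2** *For problem (3.3) and $k\ge2$, the following are equivalent:*

(a) *$k^2\ge2c/t$;*

(b) *$L_{\rm Leg}(\cdot,\cdot,k)$ has a global saddle point;*

(c) *$\sup_{\phi\in\mathcal M_{2k-1}}\inf_{x\in X}\{f(x)+\phi(x_1)\}=\mathrm{val}(P)$.*

*Moreover, $L_{\rm pow}(\cdot,\cdot,p)$ has zero duality gap only if $p\ge2c/t$, and $D_p=\mathrm{val}(P)$ only if $p^2\ge2c/t$.*

*Proof* By (2.1), the minimum of $f$ over $x_2\in[0,t+c]$ is $-Q(x_1,t,c)$. So (3.2) holds, and Theorem 3.1 gives (a)⇒(b). Since $\lambda\psi_k\in\mathcal M_{2k-1}$ for $\lambda\ge0$, weak duality gives (b)⇒(c).

Let $\mathcal B$ be any closed subset of $\mathcal A_{1,p}$ with $\sup_{\phi\in\mathcal B}\inf_X(f+\phi(x_1))=0$. Choose $\phi_j\in\mathcal B$ with $\phi_j\ge Q(\cdot,t,c)-1/j$ on $[-1,1]$. These polynomials are uniformly bounded on $[-1,0]$, so a subsequence converges to some $\phi\in\mathcal B$. We have $\phi\ge Q(\cdot,t,c)$ on $[-1,1]$, with equality at $0$. Therefore

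$$\phi(0)=0,\qquad\phi'(0)=t,\qquad-\frac{t^2}{2c}\le\phi\le0\ \text{ on }[-1,0].\tag{3.4}$$

Take first $\mathcal B=\mathcal M_{2k-1}$. We recall the proof of Bernstein's inequality at the endpoint. The polynomial $\phi'$ is non-negative on $[-1,0]$ and has degree at most $2k-2$. By the Markov–Lukács theorem [16, Theorem 1.21.1], $\phi'=A^2-s(1+s)B^2$ for real polynomials $A,B$ with $\deg A\le k-1$. Hence

$$t=A(0)^2\le\Big(\sum_{j<k}e_j(0)^2\Big)\int_{-1}^0A^2\le k^2\int_{-1}^0\phi'\le\frac{k^2t^2}{2c}.$$

This proves (c)⇒(a).

If $\mathcal B=\{\lambda\chi_p:\lambda\ge0\}$, then (3.4) gives $\lambda=t$ and $t/p\le t^2/(2c)$.

If $\mathcal B=\mathcal A_{1,p}$, apply Markov's inequality $|h'(0)|\le2p^2\max_{[-1,0]}|h|$ to $h=\phi+t^2/(4c)$. This gives $t\le p^2t^2/(2c)$. ∎

For example, when $2c/t=10^4$, the $p$-th power Lagrangian needs degree at least $10^4$. The Legendre Lagrangian succeeds at degree $199$, and every kernel of degree at most $197$ satisfying (A2) leaves a positive gap. Even without monotonicity, degree $100$ is necessary.

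The next theorem compares the two polynomial kernels on each individual problem.

**THEOREM 3.3** *Suppose that Assumptions 1 and 2 hold, and let $(x^*,\lambda^*)$ be a global saddle point of $L_{\rm pow}(\cdot,\cdot,p)$ with $\lambda^*\ne0$. Put*

$$\Lambda=\log\frac{p\,(f(x^*)-f_*)+\sum_i\lambda_i^*}{\lambda_{\min}}.\tag{3.5}$$

*If $k^2\ge1+p\max\{2,\Lambda\}$, then $(x^*,\lambda^*)$ is a global saddle point of $L_{\rm Leg}(\cdot,\cdot,k)$.*

*Proof* Note that $\Lambda\ge0$, and put $\bar s=e^{\Lambda/p}-1$. We first show that

$$\psi_k(s)\ge\chi_p(s)\qquad(-1\le s\le\bar s).\tag{3.6}$$

On $[-1,0]$, Bernoulli's inequality gives $\chi_p'(s)\ge\max\{0,1+ps\}=Q'_s(s,1,p)$. Integrating from $s$ to $0$ yields $\chi_p(s)\le Q(s,1,p)$. Since $k\ge2$ and $k^2\ge2p$, Lemma 3.1 gives (3.6) on this interval.

Now let $s=\sinh^2\theta\le\bar s$ with $\theta\ge0$, and put $N=\sqrt{k^2-1}$. By (L4),

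$$q_k(\sinh^2\theta)=\sum_i\beta_i\cosh(2i\theta),\qquad\beta_i\ge0.$$

Comparing Taylor coefficients at $\theta=0$ with (2.2) gives $\sum\beta_i=1$ and $\sum\beta_i(2i)^2=N^2$. The function $r\mapsto\cosh(\theta\sqrt r)$ is convex, so Jensen's inequality gives $q_k(s)\ge\cosh(N\theta)$.

For $y\ge0$ we have $\log\cosh y\ge y^2/(2+y)$. Indeed, both sides vanish at $0$, and the inequality between their derivatives reduces to $(2+y)^2\le2+2e^{2y}$.

Put $w=p\log(1+s)=2p\log\cosh\theta$. Then $w\le\Lambda$ and $w\le p\theta^2$. Taking $y=N\sqrt{w/p}\le N\theta$, we obtain

$$2\log q_k(s)\ge\frac{2N^2/p}{2+N\sqrt{w/p}}\;w\ge w,$$

because $N^2/p\ge2$ and $N^2/p\ge N\sqrt{\Lambda/p}$. So $\psi_k'(s)\ge(1+s)^p\ge\chi_p'(s)$ on $[0,\bar s]$, and (3.6) follows.

Fix $x\in X$.

*Case 1:* $g_i(x)\le\bar s$ for all $i\in J$. By (3.6),

$$L_{\rm Leg}(x,\lambda^*,k)\ge L_{\rm pow}(x,\lambda^*,p)\ge f(x^*).$$

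*Case 2:* $g_{i_0}(x)>\bar s$ for some $i_0\in J$. By (3.6) and monotonicity, $\psi_k(g_{i_0}(x))\ge(e^\Lambda-1)/p$, and $\psi_k(g_i(x))\ge-1/p$ for all $i$. Hence

$$L_{\rm Leg}(x,\lambda^*,k)\ge f_*+\frac1p\Big(\lambda_{\min}e^\Lambda-\sum_i\lambda_i^*\Big)=f(x^*).$$

Since (3.1) holds, $(x^*,\lambda^*)$ is a global saddle point. ∎

The least $k$ allowed by Theorem 3.3 gives a degree of at most $2\sqrt{1+p\max\{2,\Lambda\}}+1$. The last example shows that, for $2\le\Lambda\le p$, this is optimal up to an absolute factor, even among non-monotone polynomials.

**Example 3.1** Let $2\le\Lambda\le p$, put $\bar s=e^{\Lambda/p}-1=\sinh^2\theta$ with $\theta>0$, and consider

$$\min\{-\chi_p(x):\ x\le0,\ x\in X=[-1,\bar s]\}.$$

Since $L_{\rm pow}(x,1,p)\equiv0$, the pair $(x^*,\lambda^*)=(0,1)$ is a global saddle point. Also $f(x^*)-f_*=(e^\Lambda-1)/p$, so the quantity in (3.5) equals the prescribed $\Lambda$.

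Suppose that $\Phi\in\mathcal A_{1,r}$ closes the duality gap, that is, $\Phi\ge\chi_p$ on $X$. Then $h=1+p\Phi$ satisfies $0\le h\le1$ on $[-1,0]$ and $h(\bar s)\ge e^\Lambda$. The construction of $\mu_0$ and $\mu_1$ in Theorem 2.1 is valid for any $\alpha>0$. With degree $r$ and $\alpha=\bar s$, it gives

$$1\ge\int h\,d\mu_0=\int h\,d\mu_1\ge\frac{e^\Lambda}{\cosh^2(r\theta)}\ge e^{\Lambda-2r\theta}.$$

As $\Lambda\le p$, we have $\theta^2\le\bar s\le2\Lambda/p$. Therefore $r\ge\sqrt{p\Lambda/8}$.
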